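# The Leverage Limit of Log-Concave Robust Kalman Smoothers With Correlated Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Kalman smoother can be made robust by giving the measurement noise a log-concave density such as the ℓ₁-Laplace. We determine how far this approach extends when the noise is correlated across $m$ sensors, of which $s$ may be faulty. The relevant quantity is the leverage: the largest fraction of information lost by discarding $2s$ sensors. Exhaustive outlier removal has bounded error at every leverage below one. For time-invariant, everywhere positive, log-concave densities, the worst-case limit lies between $1/\binom ms$ and $17\lfloor m/2s\rfloor^{-s}$. It is therefore $[\Theta(s/m)]^s$. Below the first value, an explicit density built from the noise covariance keeps the mean error in the fitted measurements bounded. At the second, there is one model, with a scalar state, a nonlinear measurement function, and an ill-conditioned covariance, on which every such density fails. For one faulty sensor the limit is $\Theta(1/m)$, and a diagonally reweighted ℓ₁-Laplace smoother attains this order.**

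***Index Terms*—Correlated noise, Kalman smoothing, leverage, log-concave densities, robust statistics.**

## I. Introduction

A robust Kalman smoother estimates the states $\{x_k\}$ from the measurements $\{z_k\}$ in the model

$$
x_k=g_k(x_{k-1})+w_k,\qquad z_k=h_k(x_k)+v_k+o_k,\qquad k=1,\ldots,N. \tag{1}
$$

Here $w_k$ and $v_k$ are noise, and the fault $o_k$ has a few nonzero components of arbitrary size. Aravkin, Bell, Burke, and Pillonetto [1] compute the maximum *a posteriori* (MAP) estimate under an ℓ₁-Laplace or Huber density for the measurement residuals. Log-concavity makes their Gauss–Newton subproblems convex, and [2] develops the approach for a larger family of log-concave densities.

The density in [1] allows any measurement covariance $R$: the residual is whitened by a Cholesky factor before its ℓ₁ norm is taken. The experiments there use scalar or diagonal $R$. For other covariances, whitening spreads one fault over many components, a difficulty noted in [7]. One might respond with another square root of $R$, a penalty on explicit outlier variables as in [7], or a new density designed for $R$. This paper asks what the best log-concave choice can achieve.

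Conditions under which a given convex estimator withstands sparse errors appear in [3], [4], [9], and [11], and the role of redundancy of order $2s$ is explained in [8]. Several lower bounds cover whole families of estimators. Zhang, Wainwright, and Jordan [14] treat coordinate-separable penalties. Kelner, Koehler, Meka, and Rohatgi [10] treat ℓ₁ norms composed with arbitrary linear maps, for correlated random designs. Celentano and Montanari [5] bound the asymptotic error of convex penalties for Gaussian designs.

The closest work is by Traonmilin, Gribonval, and Vaiter [13]. They pose the problem of optimizing restricted isometry guarantees over all coercive convex functions, and prove that the ℓ₁ norm is optimal for sparsity in an orthonormal basis. In our setting this is the case of independent sensors, where the admissible leverage is a constant. For finite unions of rays, Traonmilin and Gribonval [12] give a guarantee that vanishes as two rays become parallel.

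We show that, over all covariances, the admissible leverage is $[\Theta(s/m)]^s$. The positive half of this statement needs no coherence or conditioning assumption. The negative half covers every finite coercive convex loss, even one chosen with knowledge of the entire model. For example, there is a model with 100 sensors in which discarding any 20 loses less than $2\times10^{-6}$ of the information. Yet constant biases on ten sensors defeat every smoother of this kind.

The example arranges about $(m/2s)^s$ possible faults in a fine zigzag. A robust convex loss would have to bend at each of them, and it cannot bend that often.

Section II defines the problem and states the main result. Section III constructs a density that works at small leverage. The example is built in Section IV, and its effect on the MAP estimate is established in Section V. Section VI compares the result with the smoother of [1] and with outlier removal.

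## II. Smoother Model With Correlated Sensors

In (1), $x_0$ is known and the functions $g_k:\mathbf R^n\to\mathbf R^n$ and $h_k:\mathbf R^n\to\mathbf R^m$ are continuous. The vectors $w_k\sim\mathbf N(0,Q_k)$ and $v_k\sim\mathbf N(0,R)$ are mutually independent, with positive definite covariances. A *model* specifies these data for all $k\ge1$.

Fix an integer $1\le s<m/2$. Let $V_S$ be the space of vectors supported on $S\subset\{1,\ldots,m\}$, and let $\Sigma_s$ be the set of vectors with at most $s$ nonzero components. The faults satisfy $o_k\in\Sigma_s$. We write $e_i$ for the coordinate vectors, $|y|$ for the Euclidean norm, and

$$
\langle y,y'\rangle=y^TR^{-1}y',\qquad \|y\|^2=\langle y,y\rangle .
$$

Distances, and the orthogonal projection $\Pi_S$ onto $V_S$, refer to this inner product.

The *leverage* of $a\in\mathbf R^m$ is the smallest $\lambda\ge0$ for which

$$
|\langle a,y\rangle|\le\sqrt\lambda\,\|a\|\,\|y\|\qquad\text{for all }y\in\Sigma_{2s}. \tag{2}
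$$

For $a\neq0$ it equals $\max_{|T|=2s}\|\Pi_Ta\|^2/\|a\|^2$. The leverage of a model is the supremum of the leverages of its secants $h_k(x)-h_k(x')$.

To interpret this number, let $U$ be the complement of $T$. The Schur complement formula gives

$$
\|a\|^2-\|\Pi_Ta\|^2=a_U^T(R_{UU})^{-1}a_U .
$$

Thus leverage is the largest fraction of the Kullback–Leibler divergence between two states' nominal measurement distributions that is lost by discarding $2s$ sensors. For a scalar linear model with $R=I$, it is the sum of the $2s$ largest diagonal entries of the hat matrix.

A *loss* is a convex function $\rho:\mathbf R^m\to\mathbf R$ with $\rho(y)\to\infty$ as $|y|\to\infty$. Up to additive constants, losses are exactly the negative logarithms of everywhere positive log-concave densities. The MAP estimate $\{\hat x_k\}$ is a global minimizer of

$$
K(x)=\sum_{k=1}^N\rho[z_k-h_k(x_k)]+\frac12\sum_{k=1}^N[x_k-g_k(x_{k-1})]^TQ_k^{-1}[x_k-g_k(x_{k-1})]. \tag{3}
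$$

A minimizer exists because $\rho$ is continuous and bounded below, and the second sum has compact sublevel sets. All results below hold for every measurable choice among minimizers. Define

$$
\mathcal E_N(\rho)=\sup_{o_1,\ldots,o_N\in\Sigma_s}\mathbf E\,\frac1N\sum_{k=1}^N\|h_k(\hat x_k)-h_k(x_k)\| .
$$

We say that $\rho$ *tolerates $s$ faults* if $\sup_N\mathcal E_N(\rho)<\infty$. Let $\lambda^*(m,s)$ be the supremum of those $\lambda\in[0,1]$ such that every model with $m$ sensors and leverage at most $\lambda$ has a loss that tolerates $s$ faults.

*Theorem 2.1:* For $1\le s<m/2$,

$$
\binom ms^{-1}\le\lambda^*(m,s)\le17\left\lfloor\frac m{2s}\right\rfloor^{-s}. \tag{4}
$$

In particular, $(s/3m)^s\le\lambda^*(m,s)\le17(4s/m)^s$, and $1/m\le\lambda^*(m,1)\le34/(m-1)$.

The left inequality in (4) follows from Theorem 3.1. The right inequality follows from Theorem 5.1 when its right-hand side is below one, and is trivial otherwise.

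## III. A Robust Density for Every Covariance

We begin with the standard passage from a null space condition to an error bound; compare [3], [4], and [11].

*Lemma 3.1:* Let $\rho$ be a norm and let $\mu>0$. Suppose that

$$
\rho(o+a)\ge\rho(o)+\mu\|a\| \tag{5}
$$

for every $o\in\Sigma_s$ and every secant $a$ of the model. Then $\mathcal E_N(\rho)\le[2\,\mathbf E\rho(v_1)+n/2]/\mu$.

*Proof:* Put $a_k=h_k(x_k)-h_k(\hat x_k)$. By (5) and the triangle inequality,

$$
\rho(o_k+v_k+a_k)-\rho(o_k+v_k)\ge\mu\|a_k\|-2\rho(v_k).
$$

The objective (3) is no larger at the estimate than at the true state sequence. Hence

$$
\mu\sum_k\|a_k\|\le2\sum_k\rho(v_k)+\frac12\sum_kw_k^TQ_k^{-1}w_k .
$$

Take expectations and divide by $N$. ∎

Set $J=\binom ms$ and define

$$
\begin{aligned}
\psi(y)&=\sum_{|S|=s}\operatorname{dist}(y,V_S),\\
\mathcal U&=\{u:\ \|u\|\le2J,\ \ \langle u,o\rangle\le\psi(o)\text{ for all }o\in\Sigma_s\},\\
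\rho_R(y)&=\max_{u\in\mathcal U}\langle u,y\rangle .
\end{aligned}\tag{6}
$$

The spaces $V_S$ have only the origin in common, so $\psi$ is a norm. It follows that $\mathcal U$ is a compact symmetric convex neighborhood of the origin. Thus $\rho_R$ is a norm, and $\rho_R\le\psi$ on $\Sigma_s$. Testing $u$ against sparse vectors only is the reduction to atomic norms used in [12, Lemma 2.1]. The choice of $\psi$ is what makes the next bound independent of $R$.

*Lemma 3.2:* Let $J^{-2}\le\lambda<J^{-1}$. For every $o\in\Sigma_s$ and every $a$ of leverage at most $\lambda$, the norm $\rho_R$ satisfies (5) with $\mu=(1-J\lambda)/\sqrt\lambda$.

*Proof:* By homogeneity, assume $\|a\|=1$. Choose $S$ of size $s$ with $o\in V_S$. For each set $T$ of size $s$ we construct a vector $u_T$ such that

$$
\langle u_T,o'\rangle\le\operatorname{dist}(o',V_T)\quad\text{for all }o'\in\Sigma_s,\quad\text{with equality at }o'=o. \tag{7}
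$$

For $T\ne S$, let $u_T=(o-\Pi_To)/\|o-\Pi_To\|$, or zero if $o\in V_T$. Then (7) holds. Since $u_T\in V_{S\cup T}\subset\Sigma_{2s}$, inequality (2) gives $\langle u_T,a\rangle\ge-\sqrt\lambda$.

For $T=S$, let $u_S=(a-\Pi_Sa)/\sqrt\lambda$. If $o'\in\Sigma_s$, then $o'-\Pi_So'\in\Sigma_{2s}$. By (2),

$$
\langle u_S,o'\rangle=\lambda^{-1/2}\langle a,o'-\Pi_So'\rangle\le\|o'-\Pi_So'\| .
$$

Both sides vanish at $o$, so (7) holds again. In addition, $\langle u_S,a\rangle\ge(1-\lambda)/\sqrt\lambda$.

The sum $u=\sum_Tu_T$ satisfies $\|u\|\le J-1+\lambda^{-1/2}\le2J$. By (7), $u\in\mathcal U$ and $\langle u,o\rangle=\psi(o)\ge\rho_R(o)$. Therefore

$$
\rho_R(o+a)\ge\langle u,o+a\rangle\ge\rho_R(o)+\frac{1-\lambda}{\sqrt\lambda}-(J-1)\sqrt\lambda=\rho_R(o)+\mu .\qquad∎
$$

*Theorem 3.1:* Let $J^{-2}\le\lambda<J^{-1}$. For every model with covariance $R$ and leverage at most $\lambda$, and for every $N$,

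$$
\mathcal E_N(\rho_R)\le\frac{\sqrt\lambda}{1-J\lambda}\left(4J\sqrt m+\frac n2\right).
$$

*Proof:* Combine the two lemmas with $\mathbf E\rho_R(v_1)\le2J\,\mathbf E\|v_1\|\le2J\sqrt m$. ∎

*Remark 3.1 (One Faulty Sensor):* Let $s=1$ and omit the constraint $\|u\|\le2J$ from (6). The proof of Lemma 3.2 is unaffected. The remaining constraints are $|\langle u,e_i\rangle|\le\psi(e_i)$. With $\Omega=R^{-1}$, the loss becomes

$$
\rho(y)=\sum_{i=1}^m\psi(e_i)\,|y_i|,\qquad \psi(e_i)=\sum_{j\ne i}\left(\Omega_{ii}-\frac{\Omega_{ij}^2}{\Omega_{jj}}\right)^{1/2}.
$$

By Lemma 3.1, it tolerates one fault whenever the leverage is below $1/m$. This is the ℓ₁-Laplace loss for the diagonal covariance with entries $2/\psi(e_i)^2$. The algorithm of [1] therefore applies without change, although for nonlinear models it need not find a global minimizer.

## IV. A Covariance With a Zigzag of Faults

In this section and the next, $b=\lfloor m/2s\rfloor$ and $b^s>17$. In particular, $b\ge2$. Set

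$$
L=2b^s,\qquad\Delta=\frac2{L-1},\qquad\delta=2\sqrt\Delta,\qquad\varepsilon=\frac{\Delta^2}{3\sqrt s}.
$$

Note that $\Delta\le2/35$ and $16\Delta<17b^{-s}$.

Label $2sb$ of the sensors by triples $(i,l,d)$ with $i\in\{0,1\}$, $1\le l\le s$, and $0\le d<b$. Any remaining sensors stay unlabeled. The sensors with given $(i,l)$ form a *block*. For $y\in\mathbf R^m$, let $\alpha_{i,l}(y)$ be the sum of $y$ over that block, and abbreviate $\alpha_i=\alpha_{i,s}$. Define linear functions of $y$ by

$$
\begin{aligned}
t&=\alpha_0+\alpha_1, & p&=-t+\Delta\alpha_1+2\Delta\sum_{i,l,d}d\,b^{l-1}y_{i,l,d},\\
\zeta&=\frac{\delta\Delta}4(\alpha_0-\alpha_1),\qquad & \Lambda&=(\alpha_{i,l}-\alpha_i)_{i\in\{0,1\},\ l<s}.
\end{aligned}
$$

The covariance $R$ is defined by the positive definite form

$$
y^TR^{-1}y=\zeta(y)^2+\omega(y)^2,\qquad\omega(y)^2=t(y)^2+p(y)^2+|\Lambda(y)|^2+\varepsilon^2|y|^2 . \tag{8}
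$$

Each integer $0\le j<L$ has a unique expansion $j=i+2\sum_ld_lb^{l-1}$ with $i\in\{0,1\}$ and $0\le d_l<b$. Let $y^j\in\Sigma_s$ have ones at the sensors $(i,l,d_l)$, $l=1,\ldots,s$, and zeros elsewhere. Then

$$
t(y^j)=1,\qquad p(y^j)=p_j:=-1+j\Delta,\qquad\zeta(y^j)=(-1)^j\frac{\delta\Delta}4,\qquad\Lambda(y^j)=0. \tag{9}
$$

The values $p_j$ are equally spaced in $[-1,1]$, while $\zeta$ alternates in sign. We first show that directions near the $\zeta$ axis have small leverage. They form the open convex cone

$$
\mathcal C=\{a:\ \omega(a)<\delta\,\zeta(a)\}.
$$

*Lemma 4.1:* Every vector in $\mathcal C\cup-\mathcal C$ has leverage at most $16\Delta$.

*Proof:* We claim that

$$
|\alpha_0(y)-\alpha_1(y)|\le4\,\omega(y)/\Delta\qquad\text{for all }y\in\Sigma_{2s}. \tag{10}
$$

Functions written without an argument are evaluated at $y$. If $y$ vanishes on some block $(i,l)$, then $|\alpha_i|\le|\Lambda|$. Hence $|\alpha_0-\alpha_1|=|t-2\alpha_i|\le\sqrt5\,\omega$, which implies (10).

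Otherwise $y$ has exactly one nonzero component in each of the $2s$ blocks, and no others. Their positions determine an even integer $j_0$ and an odd integer $j_1$, and

$$
y=\alpha_0y^{j_0}+\alpha_1y^{j_1}+y'.
$$

The vector $y'$ has the entry $\alpha_{i,l}-\alpha_i$ at the occupied position of block $(i,l)$. In particular, it vanishes on the blocks with $l=s$. Since $2\Delta(b^{s-1}-1)\le1$,

$$
|p(y')|\le2\Delta\sum_i\sum_{l<s}(b-1)b^{l-1}|\alpha_{i,l}-\alpha_i|\le\sqrt2\,|\Lambda| .
$$

By (9),

$$
p-p(y')=t\,\frac{p_{j_0}+p_{j_1}}2+(\alpha_0-\alpha_1)\frac{p_{j_0}-p_{j_1}}2 .
$$

The two integers have different parity, so $|p_{j_0}-p_{j_1}|\ge\Delta$. Thus

$$
\frac\Delta2|\alpha_0-\alpha_1|\le|t|+|p|+\sqrt2\,|\Lambda|\le2\omega,
$$

which proves (10).

Inequality (10) says that $|\zeta(y)|\le\delta\omega(y)$ on $\Sigma_{2s}$. For $a\in\mathcal C\cup-\mathcal C$, the Cauchy–Schwarz inequality for $\omega$ now gives

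$$
|\langle a,y\rangle|\le|\zeta(a)||\zeta(y)|+\omega(a)\omega(y)\le2\delta\,|\zeta(a)|\,\omega(y)\le2\delta\|a\|\|y\| .
$$

Finally, $4\delta^2=16\Delta$. ∎

Next we construct a polytope whose vertices are faults, and whose interior can be reached from every vertex along a direction of small leverage.

*Lemma 4.2:* There is a finite set $Y\subset\Sigma_s\setminus\{0\}$ whose convex hull $P$ has the origin in its interior and has the following property. For each $y\in Y$ there is a point $q_y\in\operatorname{int}P$ with $y-q_y\in\mathcal C\cup-\mathcal C$.

*Proof:* Put $\beta_j=1+p_j^2$. For a number $\eta>0$ to be chosen, let

$$
Y=\{\pm y^j/\beta_j:\ 0\le j<L\}\cup\{\pm\eta e_i:\ 1\le i\le m\}.
$$

Then $P$ is the unit ball of a norm $|\cdot|_P$, and $|y^j|_P\le\beta_j$. Define $\bar y^j=(y^{j-1}+y^{j+1})/2$ for $0<j<L-1$, and

$$
\bar y^0=\frac{2y^1-\Delta y^{L-1}}{2-\Delta},\qquad\bar y^{L-1}=\frac{2y^{L-2}-\Delta y^0}{2-\Delta}.
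$$

Since $L$ is even, each $\bar y^j$ is an affine combination of points whose parity is opposite to that of $j$. By (9), it has the same values of $t$, $p$, and $\Lambda$ as $y^j$, and the opposite value of $\zeta$.

For $0<j<L-1$ we have $|\bar y^j|_P\le(\beta_{j-1}+\beta_{j+1})/2=\beta_j+\Delta^2$. At either endpoint, $\beta_j=2$ and

$$
|\bar y^j|_P\le\frac{2[1+(1-\Delta)^2]+2\Delta}{2-\Delta}=2+\frac{2\Delta^2}{2-\Delta}.
$$

In all cases, therefore, $|\bar y^j|_P\le(1+\Delta^2)\beta_j$.

Let $a^j=y^j-(1-\Delta^2)\bar y^j$. Then $t(a^j)=\Delta^2$, $|p(a^j)|\le\Delta^2$, $\Lambda(a^j)=0$, and $|a^j|\le3\sqrt s$. Consequently,

$$
\omega(a^j)\le\sqrt3\,\Delta^2<(2-\Delta^2)\Delta^2=\delta\,|\zeta(a^j)| ,
$$

so $a^j\in\mathcal C\cup-\mathcal C$. For $y=\pm y^j/\beta_j$, take $q_y=\pm(1-\Delta^2)\bar y^j/\beta_j$. Then $y-q_y=\pm a^j/\beta_j$ and $|q_y|_P\le1-\Delta^4$, as required.

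For $y=\pm\eta e_i$, take $q_y=a^0/8$. The bounds above give $|q_y|_P\le1/2$ for every $\eta$. The open set $\mathcal C\cup-\mathcal C$ contains $-a^0/8$, so it contains all the points $\pm\eta e_i-a^0/8$ when $\eta$ is small. ∎

## V. Breakdown of the MAP Estimate

We use $\partial\rho$ for the convex subdifferential with respect to the Euclidean inner product. We say that a loss $\rho$ *slopes along* $a\in\mathbf R^m$ if there are a sign $\sigma$, a constant $c\in(0,1]$, and faults $o^\nu\in\Sigma_s$ with the following property. For every bounded set $B\subset\mathbf R^m$ and all sufficiently large $\nu$,

$$
\sigma\,u^Ta\ge c\,(1+|u|)\qquad\text{for all }\xi\in B,\ u\in\partial\rho(o^\nu+\xi). \tag{11}
$$

This property is preserved when $a$ is multiplied by a nonzero scalar.

*Lemma 5.1:* Every loss slopes along one of the vectors $y-q_y$ in Lemma 4.2.

*Proof:* Choose $r>0$ so that $P$ contains the Euclidean balls of radius $3r$ about the origin and about each $q_y$. Choose $\gamma\in(0,1]$ with $\gamma|y|\le r$ for all $y\in Y$.

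For each positive integer $M$, the convex function $\rho$ attains its maximum over $MP$ at a point $My$ with $y\in Y$. Fix a $y$ that occurs for infinitely many $M$, and consider only those $M$. The faults will be $o=(1+\gamma)My$. Let $|\xi|\le\gamma rM$, a condition that eventually holds on any bounded set.

Take $u_0\in\partial\rho(My)$. Maximality gives $u_0^T(q-y)\le0$ for all $q\in P$, and so $u_0^Ty\ge3r|u_0|$. It follows that

$$
\rho(o+\xi)\ge\rho(My)+u_0^T(\gamma My+\xi)\ge\rho(My).
$$

Hence every $u\in\partial\rho(o+\xi)$ satisfies

$$
u^T(Mq-o-\xi)\le\rho(Mq)-\rho(o+\xi)\le0\qquad\text{for all }q\in P .
$$

Maximizing over the ball about $q_y$ and dividing by $M$, we obtain

$$
u^T(y-q_y)\ge3r|u|-\gamma\,u^Ty-u^T\xi/M\ge r|u| . \tag{12}
$$

A coercive convex function is bounded below by $c_0|\cdot|-c_1$ for some $c_0>0$ and $c_1$. Since $u^T(o+\xi)\ge\rho(o+\xi)-\rho(0)$, we have $|u|\ge c_0/2$ when $\xi$ lies in a fixed bounded set and $M$ is large. Together with (12), this gives (11) with a constant that depends only on $r$ and $c_0$. ∎

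For the rest of this section, the state is the scalar random walk

$$
x_0=0,\qquad x_k=x_{k-1}+w_k,\qquad Q_k=1, \tag{13}
$$

and $h_k=h$ for all $k$.

*Lemma 5.2:* Suppose that $\rho$ slopes along $a$ with constant $c$. Let $N$ be sufficiently large in terms of $c$, and suppose that

$$
|h(x)-ax|\le\sqrt N\qquad\text{for }|x|\le N^3 . \tag{14}
$$

Then for some time-invariant fault $o_k=o\in\Sigma_s$,

$$
\mathbf E\,\frac1N\sum_{k=1}^N|\hat x_k-x_k|\ge\frac{cN^2}4 .
$$

*Proof:* Put $\tau=2\sqrt N/c$, and take $N$ large enough that $\tau\le N^3/2$. Fix a realization of the noise, and let $o_k=o^\nu$. The set

$$
B=\{h(x_k)+v_k-h(x):\ 1\le k\le N,\ |x|\le N^3\}
$$

is bounded and independent of $\nu$. Take $\nu$ large enough for (11) to hold. We claim that

$$
\frac1N\sum_{k=1}^N|\hat x_k|\ge\frac{cN^2}3-\frac{N^{3/2}}c . \tag{15}
$$

This is immediate if some $|\hat x_k|$ exceeds $N^3/2$, so assume that none does.

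For $u\in\partial\rho[z_k-h(\hat x_k+\sigma\tau)]$, the subgradient inequality, (11), and (14) give

$$
\begin{aligned}
\rho[z_k-h(\hat x_k)]-\rho[z_k-h(\hat x_k+\sigma\tau)]&\ge u^T[h(\hat x_k+\sigma\tau)-h(\hat x_k)]\\
&\ge c\tau(1+|u|)-2\sqrt N|u|=c\tau .
\end{aligned}
$$

Now add $\sigma\tau$ to each of $\hat x_k,\ldots,\hat x_N$. The measurement part of (3) decreases by at least $c\tau(N-k+1)$. The process part changes by $\sigma\tau(\hat x_k-\hat x_{k-1})+\tau^2/2$, where $\hat x_0=0$. Optimality therefore implies

$$
\sigma(\hat x_k-\hat x_{k-1})\ge c(N-k+1)-\tau/2 .
$$

Multiplying by $N-k+1$ and summing gives $\sigma\sum_k\hat x_k\ge cN^3/3-\tau N^2/2$. This proves (15).

For each realization, (15) holds for all large $\nu$. Since $\mathbf E|x_k|\le\sqrt N$, Fatou's lemma yields

$$
\liminf_{\nu\to\infty}\mathbf E\,\frac1N\sum_k|\hat x_k-x_k|\ge\frac{cN^2}3-\frac{N^{3/2}}c-\sqrt N .
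$$

The right-hand side exceeds $cN^2/4$ for large $N$. ∎

*Theorem 5.1:* Let $b=\lfloor m/2s\rfloor$ satisfy $b^s>17$. Use the covariance (8) and the process (13).

(i) There are finitely many vectors $H_1,\ldots,H_I$, each of leverage below $17b^{-s}$, with the following property. For every loss $\rho$, one of the linear models $h(x)=H_ix$ has $\liminf_N\mathcal E_N(\rho)/N^2>0$.

(ii) There is a single smooth function $h$, with bounded derivative and $\|h(x)-h(x')\|\ge|x-x'|$, such that the model has leverage below $17b^{-s}$ and every loss has $\limsup_N\mathcal E_N(\rho)/N^2>0$.

Both conclusions hold with faults that are constant in time.

*Proof:* Let $H_1,\ldots,H_I$ be the vectors $(y-q_y)/\zeta(y-q_y)$ for $y\in Y$, and let $\mathcal H$ be their convex hull. Every $H\in\mathcal H$ lies in $\mathcal C$ and has $\zeta(H)=1$. Thus $\|H\|\ge1$, and its leverage is at most $16\Delta<17b^{-s}$ by Lemma 4.1. By Lemma 5.1, every loss slopes along some $H_i$. Lemma 5.2 now proves (i).

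For (ii), let $D\ge1$ bound the Euclidean diameter of $\mathcal H$. Set $N_0=1$ and choose integers $N_j$ with $\sqrt{N_j}\ge D(N_{j-1}^3+1)$. Let $i(j)$ run cyclically through $1,\ldots,I$. Choose a smooth function $F:\mathbf R\to\mathcal H$ with

$$
F(x)=H_{i(j)}\qquad\text{for }N_{j-1}^3+1\le|x|\le N_j^3,\quad j\ge1,
$$

and put $h(x)=\int_0^xF$. Every difference quotient of $h$ lies in $\mathcal H$, which gives the stated bounds on its secants and leverage. For $|x|\le N_j^3$,

$$
|h(x)-H_{i(j)}x|\le D(N_{j-1}^3+1)\le\sqrt{N_j}.
$$

If $\rho$ slopes along $H_i$, Lemma 5.2 applies at every sufficiently large $N_j$ with $i(j)=i$. There are infinitely many such $j$. ∎

*Remark 5.1 (Other Noise Distributions):* The proof of Lemma 5.2 does not use the distribution of $v_k$. The smoother also fails when this noise is absent, or is drawn from the smoother's own density.

*Remark 5.2 (Restricted Isometries):* Equip $\mathbf R^m$ with the inner product (8), and let $A_i$ be the orthogonal projection with kernel spanned by $H_i$. Lemma 4.1 gives

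$$
(1-17b^{-s})\|y\|^2\le\|A_iy\|^2\le\|y\|^2\qquad\text{for all }y\in\Sigma_{2s}.
$$

If $\rho$ slopes along $H_i$, then $\rho(o^\nu-\sigma H_i)<\rho(o^\nu)$ for large $\nu$. Minimizing $\rho(y)$ subject to $A_iy=A_io^\nu$ therefore fails to recover $o^\nu$. For this nonorthogonal basis, a restricted isometry constant of $17b^{-s}$ at order $2s$ does not suffice for any finite coercive convex regularizer. The use of projections with a one-dimensional kernel as test operators comes from [6] and [13].

## VI. Method Comparison

### A. Cholesky Whitening

The loss in [1] is $\rho(y)=\sqrt2\|Wy\|_1$, where we take $W$ to be the inverse of the lower triangular Cholesky factor of $R$. The next statement quantifies the spreading of outliers mentioned in the introduction.

*Proposition 6.1:* Use the process (13) with $h(x)=ax$. For almost every pair $(R,a)$, this loss does not tolerate one fault. Such pairs exist with arbitrarily small leverage.

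*Proof:* For almost every $R$, the vector $We_1$ has no zero component. On any bounded set translated by $\nu e_1$, with $\nu$ large, $\rho$ then has the constant gradient $u=\sqrt2\,W^T\operatorname{sign}(We_1)$. It slopes along every $a$ with $u^Ta\ne0$. Lemma 5.2, whose proof does not use (8) or the restriction on $b$, gives the first assertion.

For $R=I+\theta\mathbf 1\mathbf 1^T$ and $a=\mathbf 1$, any $k$ sensors carry the information $k/(1+\theta k)$. The leverage is therefore $2s/\{m[1+\theta(m-2s)]\}$, which tends to zero as $\theta\to\infty$. Leverage is continuous in $(R,a)$ for $a\neq0$, so a small perturbation proves the second assertion. ∎

### B. Ignoring the Correlations

*Proposition 6.2:* Suppose that the sensors are scaled so that $|y|^2\le\|y\|^2\le\kappa|y|^2$. If the model has leverage at most $\lambda$, where $0<\lambda<1/(4\kappa)$, then $\rho(y)=\sqrt2\|y\|_1$ tolerates $s$ faults.

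*Proof:* We use a sorting argument familiar from [4]. Let $a\neq0$ be a secant and put $u=R^{-1}a$. For $|T|=2s$, apply (2) to the restriction $u_T$ to obtain $|u_T|\le\sqrt{\lambda\kappa}\,\|a\|$.

Given $o\in V_S$ with $|S|=s$, let $T$ consist of $S$ and the $s$ indices outside $S$ at which $|u_i|$ is largest. Then $|u_i|\le|u_T|/\sqrt s$ outside $T$, and

$$
\|a\|^2=u^Ta\le\sqrt{\lambda\kappa}\,\|a\|\left(\|a\|+\|a_{S^c}\|_1/\sqrt s\right).
$$

Since $\|a_S\|_1\le\sqrt s\,\|a\|$, it follows that

$$
\|o+a\|_1-\|o\|_1\ge\|a_{S^c}\|_1-\|a_S\|_1\ge\sqrt s\,[(\lambda\kappa)^{-1/2}-2]\,\|a\| .
$$

Apply Lemma 3.1. ∎

For independent sensors $\kappa=1$, and this is the smoother of [1]. The proposition also shows that any example with the properties in Theorem 5.1 must have a covariance with condition number at least $b^s/68$.

The condition number of (8) is polynomial in $m$ and $b^s$. Indeed, $R^{-1}$ has diagonal entries at most $8s$ and eigenvalues at least $\varepsilon^2$. Its condition number is thus at most $72ms^2b^{4s}$.

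### C. Outlier Removal

At each time, choose $\tilde x_k$ and a set $S$ of size $s$ to minimize $\operatorname{dist}[z_k-h_k(x),V_S]$. This is generalized least squares on the best $m-s$ sensors, in the spirit of the combinatorial decoder in [8]. It differs from the removal scheme criticized in [1], which thresholds the residuals of a single initial fit.

*Proposition 6.3:* If the leverage is at most $\lambda<1$ and the minimum is attained, then

$$
\|h_k(\tilde x_k)-h_k(x_k)\|\le\frac{2\|v_k\|}{\sqrt{1-\lambda}} .
$$

*Proof:* The true state and fault set give a value at most $\|v_k\|$. Hence the secant $a=h_k(\tilde x_k)-h_k(x_k)$ is within $2\|v_k\|$ of some $V_T$ with $|T|=2s$. That distance is at least $\sqrt{1-\lambda}\,\|a\|$. ∎

In the models of Theorem 5.1, the function being minimized is coercive in $x$, so the minimum is attained. Table I summarizes the comparison.

TABLE I
LEVERAGE BELOW WHICH $s$ FAULTS ARE ALWAYS TOLERATED

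| Method | Covariances | Leverage limit |
|---|---|---|
| ℓ₁-Laplace of [1] | diagonal | at least $1/4$ |
| ℓ₁-Laplace of [1] | all | $0$ |
| Best log-concave density | all | $[\Theta(s/m)]^s$ |
| Exhaustive outlier removal | all | $1$ |

## VII. Conclusion

With independent sensors, the ℓ₁-Laplace smoother tolerates a leverage within a constant factor of that tolerated by exhaustive search. With arbitrary correlations, the best time-invariant log-concave density is limited to leverage $[\Theta(s/m)]^s$. For one faulty sensor, a change of weights brings the smoother of [1] within a constant factor of this limit.

The two bounds in (4) agree up to a constant for each fixed $s$, but differ by a factor exponential in $s$. We do not give an efficient way to evaluate the loss (6) when $s$ is large. For linear models, the measurement vector in Theorem 5.1 is selected after the loss; the example that defeats all losses at once is nonlinear. The sharp dependence of the limit on the condition number of $R$ is left open.
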